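# Global Bandits in $d$ Dimensions: The Minimax Regret for Every Monotone Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a global bandit, the expected rewards of all arms are known non-linear functions of one unknown parameter, so every pull carries information about every arm. We study the $d$-dimensional form of this problem, known as the ridge bandit. The parameter $\theta$ is a unit vector, the arms form the unit ball, and arm $a$ has expected reward $f(\langle a,\theta\rangle)$. The optimal regret has been known only for special links $f$. We determine it, up to logarithmic factors, for every dimension, every horizon and every normalized monotone link that is Hölder continuous at its maximum. The link may have jumps and flat pieces elsewhere. The answer is an explicit formula in a new measure of informativeness, and a policy that explores the most informative arms attains it. The same method determines the sample complexity of estimating $\theta$ to any accuracy. Our lower bound also proves a conjecture of Rajaraman, Han, Jiao and Ramchandran, for arbitrary bounded links.

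## I. Introduction

A learner in a multi-armed bandit problem pulls arms in sequence and competes with an oracle that knows the best arm. When the expected rewards are tied together by a common parameter, a poor arm may be worth pulling for what it reveals about the others. Atan, Tekin and van der Schaar [1] formalized this with *global bandits*, in which each expected reward is a known monotone function of a scalar parameter. They bounded the regret of a greedy policy in terms of the *informativeness* of the arms. As future work, they proposed policies that explore arms according to their informativeness.

This raises two questions. Which measure of informativeness determines the optimal regret when rewards are non-linear? Which policy attains that regret? We answer both for a vector parameter, in the standard model where all arms share one link function.

**Example 1:** A treatment combines $d$ drugs in doses $a$. The response is a known dose-response curve $f$ evaluated at the effective dose $\langle a,\theta\rangle$. The curve may be almost flat below a threshold and steep above it.

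**Example 2:** A seller chooses the attributes $a$ of an offer, and demand is a known increasing function of the utility $\langle a,\theta\rangle$. Demand may jump where the offer overtakes a competitor's, and it may saturate.

In such problems, the information available to the learner depends on what it already knows. A steep part of $f$ becomes useful only when the learner can place $\langle a,\theta\rangle$ there. Rajaraman, Han, Jiao and Ramchandran [2] bounded the resulting *burn-in* cost from above through the derivative of $f$, and from below through the value of $f$. The two bounds can differ by a factor of order $d$ or more. They conjectured that the increments of $f$ at scale $1/\sqrt d$ give the true rate, and identified the posterior distribution under adaptive sampling as the obstacle to a proof. Our argument avoids the posterior altogether.

Section II lists the results and Section III discusses earlier work. Section IV defines the model and the informativeness. The policy is given in Section V and the regret bounds in Section VI. Section VII treats estimation and non-monotone links, Section VIII gives examples, and Section IX concludes. The proofs are in the Appendices.

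## II. Contribution and Key Results

- We define the informativeness $\iota(\varphi)$ available to a learner whose estimate is at angle $\varphi$ from $\theta$. It is an explicit function of $f$ and $d$.
- We prove that the minimax regret is, up to logarithmic factors,
$$\sup_{0<\varphi\le\pi/2}\ \min\Big\{\frac{1+d\cos^2\varphi}{\iota(\varphi)},\ T\big(1-f(\cos\varphi)\big)\Big\}.$$
The first term is the price of improving on angle $\varphi$. The second is the regret of staying there.
- We give a policy, the *Most Informative Window* (MIW) policy, that attains this bound. It needs no derivative, convexity or local linearity of $f$.
- We determine the sample complexity of estimating $\theta$ at every accuracy, and we prove the lower bound conjectured in [2].
- We derive new rates. For example, a link with a cusp of order $p<1$ at the origin has minimax regret $\tilde\Theta(\min\{T,dT^{p/(1+p)}\})$.

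## III. Related Work

### A. Scalar Parameters and General Structure

Bounded regret with finitely many arms was shown for linear rewards in [3], for monotone Hölder rewards in [1], and for general structures in [4]. These models allow a different reward function for each arm, so ours does not contain them. The decision-estimation coefficient [5] applies to general classes. Its upper and lower bounds differ by an estimation factor, which is of order $d$ here.

### B. Linear and Generalized Linear Bandits

The minimax regret of linear bandits on the ball is of order $d\sqrt T$ [6]. The same upper bound holds, up to logarithms, when $f'$ lies between two positive constants [7]. An $\Omega(d^2)$ lower bound for finding a good arm in the linear model appears in [8].

### C. Non-linear Ridge Bandits

The quadratic link was treated in [9] and higher powers in [10]. The closest work is [2]. It defines the burn-in cost $N_{\rm b}$ as the least number of rounds after which some estimator has $\mathbb E\langle\hat\theta,\theta\rangle\ge1/2$ for every $\theta$. For odd or even links that increase on $[0,1]$, and $T\ge N_{\rm b}$, it proves up to logarithms that
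$$d\int_{\sqrt{c\log T/d}}^{1/2}\frac{\mathrm d(x^2)}{f(x)^2}\ \lesssim\ N_{\rm b}\ \lesssim\ d^2\int_{1/\sqrt d}^{1/2}\frac{\mathrm d(x^2)}{\max_{1/\sqrt d\le y\le x}\min_{z\approx y}f'(z)^2}.\tag{1}$$
Here $z\approx y$ means that $z/y$ lies in a fixed interval around $1$. The conjecture (see [2, Sections 1.1 and 4.4]) is that $f(x)$ on the left can be replaced by $\max_{y\le x}[f(y)-f(y-1/\sqrt d)]$. Stochastic gradient descent attains the upper bound for convex links [11].

| | Links | Result |
|---|---|---|
| [6], [7] | $f'$ between positive constants | regret $\tilde O(d\sqrt T)$ |
| [9], [10] | powers | regret bounds for these links |
| [2] | monotone or even | the bounds (1), which do not match in general |
| [11] | convex on $[0,1]$, or $f'$ bounded below | upper bounds |
| This paper | monotone | matching bounds for all $d$ and $T$ |

*Table 1: Comparison with earlier work.*

### D. Origin of the Techniques

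Our main lower bound combines a perceptron update with a count of the possible update records. Counting such records is a known device in adaptive data analysis [12], [13]. Improving a direction through hypothesis tests goes back to [9] and [2]. Line search by noisy comparisons appears in [14], and estimating a direction by averaging is standard in one-bit sensing [15].

## IV. Problem Formulation

### A. Arms, Reward Functions and Informativeness

Let $d\ge2$ and $m=d-1$. The parameter $\theta$ is a unit vector in $\mathbb R^d$. In round $t$ the learner pulls an arm $a_t$ with $\|a_t\|\le1$ and observes
$$X_t=f(\langle a_t,\theta\rangle)+\xi_t,$$
where the $\xi_t$ are independent standard Gaussians. The learner knows $f$ and may randomize. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**Assumption 1.** The link $f:[-1,1]\to[-1,1]$ is nondecreasing, with $f(0)=0$ and $f(1)=1$.

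This is the normalization of [2]. It is in force everywhere except in Theorem 4.

The *angle* of arm $a$ is $\psi(a)=\arccos\langle a,\theta\rangle\in[0,\pi]$. To treat regret and sample complexity together, we charge a fee $\kappa\in\{0,1\}$ per round and put
$$H(\psi)=\sqrt{\kappa+1-f(\cos\psi)}.$$
The *cost* of pulling $a$ is $H(\psi(a))^2$, and $\Gamma_t$ is the total cost of the first $t$ rounds. For $\kappa=0$ the cost is the one-step regret. For $\kappa=1$ it lies in $[1,3]$, so $\Gamma_t$ measures time.

A *window* is an interval $J=[\psi^-,\psi^+]\subseteq[0,\pi]$. Its *rise*, its *distance from the poles*, and its *reach* from an angle $\varphi\in(0,\pi/2]$ are
$$w(J)=H(\psi^+)-H(\psi^-),\qquad \chi(J)=\min\{\psi^-,\pi-\psi^+\},\qquad q_\varphi(J)=\min\Big\{1,\frac{\sin\chi(J)}{\sin\varphi}\Big\}^{m}.$$
Windows inside $[\varphi,\pi-\varphi]$ have reach $1$. Shrinking a window cannot decrease its reach. We always have $w(J)^2\le2$.

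**Definition 1.** The *informativeness* and the *price* at angle $\varphi$ are
$$\iota(\varphi)=\sup_{|J|\le\sin\varphi/\sqrt d}q_\varphi(J)\,w(J)^2,\qquad \Lambda(\varphi)=\frac{1+d\cos^2\varphi}{\iota(\varphi)}\in\big[\tfrac12,\infty\big].$$
We write $\Lambda_\kappa$ when the fee matters.

To read the definition, suppose the learner holds an estimate at angle $\varphi$ from $\theta$. Its error along a typical direction is $\sin\varphi/\sqrt d$, which is the window length. It can produce arms with angles in $[\varphi,\pi-\varphi]$ deliberately. It reaches other windows only by guessing, with success probability about $q_\varphi(J)$. Distinguishing the two ends of a window costs about $1/w(J)^2$. About $1+d\cos^2\varphi$ such binary decisions are needed to double $\cot^2\varphi$.

### B. Definition of the Regret

The regret of a policy and the minimax regret are
$$\mathrm{Reg}(\theta,T)=\mathbb E\sum_{t=1}^T\big(1-f(\langle a_t,\theta\rangle)\big),\qquad \mathrm{Reg}^*(T)=\inf_{\text{policies}}\ \sup_\theta\ \mathrm{Reg}(\theta,T).$$
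We compare $\mathrm{Reg}^*(T)$ with
$$\Psi(T)=\sup_{0<\varphi\le\pi/2}\min\big\{\Lambda_0(\varphi),\ T(1-f(\cos\varphi))\big\}\in\big[\tfrac12,T\big].$$

## V. The Most Informative Window Policy (MIW)

The inputs of MIW are $f,\kappa,T$, a resolution $\varepsilon\in(0,\pi/2]$, and a number of phases $I\ge0$. We make no attempt to optimize constants. Set
$$L=\log\frac{edT}{\varepsilon},\qquad A=10^5,\qquad K=70A,\qquad n_0=\lceil10AK^2L^2\rceil .$$
Define $u_i$ and the angles $\varphi_i\in(0,\pi/2)$ by
$$u_i=\cot^2\varphi_i=\frac{2^iL}{d+L}.$$

The policy has an initial stage at angle $\pi/2$, followed by phases at the angles $\varphi_0,\dots,\varphi_{I-1}$. In a stage at angle $\varphi$, it takes a window that attains at least half of the supremum in Definition 1. It cuts this window into $\lceil K\sqrt{1+L/d}\rceil$ equal parts and keeps the part $J$ with the largest rise. We write $w,\chi,q$ for the rise, polar distance and reach of $J$. The length of $J$ is at most
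$$\delta=\frac{\sin\varphi}{K\sqrt{d+L}}.$$

The policy uses three routines.

**Compare$(a)$.** Let $\mu$ be the midpoint and $\Delta$ the length of $[H(\psi^-)^2,H(\psi^+)^2]$. Pull $a$ repeatedly. After $n$ pulls, let $Y_n$ be the average of the observed costs $\kappa+1-X_t$, and let $\rho_n=\sqrt{12L/n}$. Stop when $|Y_n-\mu|>\rho_n$ or $\rho_n<\Delta/2$. Answer *near* if $Y_n<\mu$, and *far* otherwise.

**Average$(\mathcal C)$.** Draw unit vectors $a$ uniformly from the spherical cap $\mathcal C$. If $\chi=\psi^-$, accept $a$ when Compare$(a)$ answers *near*. Otherwise accept $a$ when Compare$(-a)$ answers *far*. Return the normalized sum of the first $n_0$ accepted vectors.

**Center$(v)$.** Draw a uniform unit vector $e\perp v$. Bisect $[0,\pi]$ by calling Compare$(v\cos s+e\sin s)$ at the midpoint $s$. Keep the right half after *near* and the left half after *far*. Once the interval has length at most $\delta$, let $s_+$ be its left endpoint. Repeat with $-e$ to obtain $s_-$. Return $v\cos\hat s+e\sin\hat s$, where $\hat s=(s_+-s_-)/2$.

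Center finds the two places where a random great circle crosses the window, and moves to the point halfway between them.

> **Algorithm 1: MIW**
>
> 1. Select the window for $\pi/2$, and set $v\leftarrow$ Average(whole sphere).
> 2. For $i=0,\dots,I-1$, select the window for $\varphi_i$.
>    - If $4\cot^2\chi\le Au_i$, repeat $v\leftarrow$ Center$(v)$ a total of $\lceil64A(L+d\cos^2\varphi_i)\rceil$ times.
>    - Otherwise set $v\leftarrow$ Average(cap of angular radius $4/\sqrt{Au_i}$ around $v$).
> 3. Pull $v$ in all remaining rounds.

We call Steps 1 and 2 *learning*. The run is cut off after round $T$.

## VI. Regret Analysis

### A. Worst-case Regret Bound for MIW

The cost of learning is governed by the largest price met along the way.

**Proposition 1.** Suppose that $\varphi_i>\varepsilon$ for all $i<I$, and that
$$S:=\max\{\Lambda(\pi/2),\Lambda(\varphi_0),\dots,\Lambda(\varphi_{I-1})\}\le T.$$
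Then for every $\theta$ there is an event $G$ with $\mathbb P(G)\ge1-C/T$ such that:

(i) on $G$, if learning ends by round $T$, then $\psi(v)<\varphi_I$;

(ii) the total cost $\Gamma$ of the learning rounds up to round $T$ satisfies $\mathbb E[\Gamma\mathbf 1_G]\le CL^5S$.

**Theorem 1.** Let $\varepsilon\in(0,\pi/2]$ satisfy $1-f(\cos\varepsilon)\le1/(2T)$. Then
$$\mathrm{Reg}^*(T)\le C\,\Psi(T)\log^5\frac{edT}{\varepsilon}.$$
If $\Psi(T)<T$, the bound is attained by MIW with $\kappa=0$ and $I=\min\{i:T(1-f(\cos\varphi_i))\le\Psi(T)\}$.

Such an $\varepsilon$ exists whenever $f$ is continuous at $1$. If $1-f(x)\le D(1-x)^\gamma$, as under the Hölder assumption of [1], we may take $\varepsilon=(2DT)^{-1/(2\gamma)}$. No regularity is needed at any other point.

### B. Lower Bound on the Worst-case Regret

No policy can reliably pass an angle without paying its price. From here on, $\ell=\log(eT)$.

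**Proposition 2.** Let $\varphi\in(0,\pi/2]$ and $1\le B\le c\Lambda(\varphi)/\ell^3$. There is a prior on $\theta$ under which every policy satisfies
$$\mathbb P\big(\psi(a_t)<\varphi,\ \Gamma_{t-1}\le B\big)\le\tfrac23\qquad\text{for all }t\le T.$$

**Theorem 2.** For every link satisfying Assumption 1, every $d\ge2$ and every $T\ge1$,
$$\mathrm{Reg}^*(T)\ge\frac{c\,\Psi(T)}{\log^3(eT)}.$$

Theorems 1 and 2 together determine the minimax regret up to logarithmic factors.

## VII. Extension: Estimation and Arbitrary Links

### A. Sample Complexity at Every Accuracy

Let $N^*(\varphi)$ be the least number of rounds after which some policy outputs a unit vector $\hat\theta$ with $\mathbb P(\psi(\hat\theta)<\varphi)\ge3/4$ for every $\theta$. For $\kappa=1$, the rise of a window is within constant factors of the increment of $f$ across it.

**Theorem 3.** Let $\varphi\in(0,\pi/2]$ and $S=\sup_{\varphi\le\varphi'\le\pi/2}\Lambda_1(\varphi')$. If $S=\infty$, then $N^*(\varphi)=\infty$. Otherwise
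$$\frac{cS}{\log^3(eS)}\le N^*(\varphi)\le CS\log^5\frac{edS}{\varphi}.$$

### B. The Burn-in Conjecture

The next result does not use Assumption 1. Define
$$\Omega(x)=\sup\big\{|f(y)-f(y')|:\ |y|,|y'|\le x,\ |y-y'|\le1/\sqrt d\big\}.$$

**Theorem 4.** Let $f:[-1,1]\to[-1,1]$ be measurable, and let $x_0=\sqrt{24\ell/d}$.

(i) Let $\theta$ be uniform on the sphere. If $x_0\le x\le1$ and $T\le c\,dx^2/(\ell\,\Omega(x)^2)$, then every policy satisfies
$$\mathbb P\Big(\max_{t\le T}|\langle a_t,\theta\rangle|>x\Big)\le\tfrac14 .$$

(ii) If $N_{\rm b}<T$ and $x_0\le1/4$, then
$$N_{\rm b}\ge\frac{c\,d}{\ell\log d}\int_{x_0}^{1/2}\frac{\mathrm d(x^2)}{\Omega(x)^2}.$$

For the links in (1), $\Omega(x)$ is within a factor of $2$ of $\max_{1/\sqrt d\le y\le x}[f(y)-f(y-1/\sqrt d)]$. Part (ii) is therefore the conjectured strengthening of (1). For example, [2] leaves the burn-in cost of $|x|^p$, $1<p<2$, between $d^p$ and $d^2$. Theorem 4 shows that it is $\tilde\Theta(d^2)$.

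## VIII. Illustrative Results

**Corollary 1.** The minimax regret has the following orders, up to logarithmic factors.

(a) *Cusp.* For fixed $0<p\le1$ and $f(x)=\operatorname{sign}(x)|x|^p$, it is $\min\{T,\ dT^{p/(1+p)}\}$.

(b) *Weak response below a threshold.* Let $f(x)=\eta x$ for $x\le1/2$, and let $f$ be affine on $[1/2,1]$. For $e^{-d/40}\le\eta\le1$, it is $\min\{T,\ d^2/\eta^2+d\sqrt T\}$.

(c) *Staircase.* In (b), replace $\eta x$ by $\eta2^{\lfloor\log_2x\rfloor}$ on $(0,1/2]$. Then it is at most $d/\eta^2+d\sqrt T$.

(d) *Small target.* Fix $d$ and let $0<\rho\le1/2$. Let $f(x)=x/2$ for $x<\cos\rho$, and $f(x)=1$ otherwise. Then it is $\min\{T,\ \rho^{-2(d-1)/(d+1)}\}$.

In (a) with $p<1$, the policy beats $d\sqrt T$ by exploring arms nearly orthogonal to $\theta$, which earn almost nothing. In (b), the lower bound of [2] gives only $d/\eta^2$ for the burn-in term. The links in (b) and (c) agree within a factor of $2$, yet their regrets can differ by a factor of order $d$. So the magnitude of $f$ alone cannot determine the regret. In (d), the policy first estimates $\theta$ and then guesses, which shows why Definition 1 includes the reach.

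## IX. Conclusion

For monotone ridge bandits, one measure of informativeness determines the minimax regret and the sample complexity up to logarithmic factors. The exact logarithmic factors remain open. For non-monotone links we have proved only the lower bound of Theorem 4. Arm sets other than the ball would need further ideas, since the policy relies on rotational symmetry.

## X. Appendices

### A. Preliminaries

Let $p(\psi)$ be the uniform measure of a spherical cap of angular radius $\psi$.

**Lemma 1.** For $0<\psi\le\Phi\le\pi/2$,
$$\cos\Phi\,\Big(\frac{\sin\psi}{\sin\Phi}\Big)^m\le\frac{p(\psi)}{p(\Phi)}\le\Big(\frac{\sin\psi}{\sin\Phi}\Big)^m,\qquad p(\psi)\ge\frac{c\,\sin^m\psi}{\sqrt{2+m\cos^2\psi}}.$$

*Proof.* Substituting $\sin s=t\sin\psi$ in $\int_0^\psi\sin^{m-1}s\,\mathrm ds$ gives
$$p(\psi)=\frac{k(\psi)\sin^m\psi}{2k(\pi/2)},\qquad k(\psi)=\int_0^1\frac{t^{m-1}\,\mathrm dt}{\sqrt{1-t^2\sin^2\psi}}.$$
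The function $k$ is nondecreasing, and $1/m\le k(\psi)\le1/(m\cos\psi)$. This proves the first claim. Restricting the integral to $t\ge1-1/m$ gives $k(\psi)\ge c/(m\sqrt{\cos^2\psi+2/m})$. The Wallis integral $k(\pi/2)$ is at most $C/\sqrt m$, and the second claim follows. ∎

Let $U$ be uniform on the unit sphere of $\mathbb R^n$. Then $\mathbb EU_1^2=1/n$ and $\mathbb EU_1^{2j}\le(2j-1)!!/n^j$. The exponential series and the Paley–Zygmund inequality give
$$\mathbb E\,e^{\langle y,\sqrt nU\rangle}\le e^{\|y\|^2/2},\qquad \mathbb P\Big(U_1^2\ge\frac1{4n}\Big)\ge\frac3{16}.\tag{2}$$
We also use Hoeffding's inequality for vectors [16]. For fixed vectors $y_j$ and independent uniform signs $\sigma_j$,
$$\mathbb P\Big(\big\|\textstyle\sum_j\sigma_jy_j\big\|^2>2x\sum_j\|y_j\|^2\Big)\le2e^{-x}.\tag{3}$$

### B. Proof of Proposition 1

We have $e^L\ge3T$. Since $u_i<\varepsilon^{-2}$ for $i<I$, we also have $I\le CL$. In every stage $\iota(\varphi)\ge1/S\ge1/T$. The choice of $J$ therefore gives
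$$qw^2\ge\frac{\iota(\varphi)}{CL},\qquad q\ge\frac{\iota(\varphi)}4\ge e^{-2L}.\tag{4}$$

**Step 1: Comparisons.** Give each call of Compare its own noise sequence. Let $G_0$ be the event that, for each of the first $T$ calls and each $n\le T$, the average of the first $n$ noise variables has absolute value at most $\rho_n$. Then $\mathbb P(G_0^c)\le2T^2e^{-6L}\le e^{-4L}$.

Work on $G_0$, and consider a call on an arm of cost $g$. Under either stopping rule, the answer is *near* if $g\le\mu-\Delta/2$ and *far* if $g\ge\mu+\Delta/2$. Hence
$$\psi(a)\le\psi^-\Rightarrow\textit{near},\qquad \psi(a)\ge\psi^+\Rightarrow\textit{far}.\tag{5}$$
The call stops once $2\rho_n<\max\{|g-\mu|,\Delta\}$. Also $\Delta=w\,(H(\psi^+)+H(\psi^-))\ge\max\{w\sqrt\mu,w^2\}$. So the cost of the call is at most
$$\frac{CL\,(\mu+|g-\mu|)}{\max\{|g-\mu|,\Delta\}^2}\le CL\Big(\frac\mu{\Delta^2}+\frac1\Delta\Big)\le\frac{CL}{w^2}\le\frac{CL^2q}{\iota(\varphi)}.\tag{6}$$

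We analyze an *ideal run*. It has no horizon, and any answer that violates (5) is corrected. On $G_0$, the real learning rounds are an initial segment of the ideal run. In the ideal run, the law of an answer depends on $a$ only through $\langle a,\theta\rangle$.

Write $\alpha=\psi(v)$. We show that the following invariant holds at the start of phase $i$, and with $i=I$ at the end of learning:
$$\alpha<\pi/2,\qquad \cot^2\alpha\ge Au_i.\tag{7}$$
Each stage will fail with conditional probability at most $2e^{-4L}$.

**Step 2: Averaging.** By (5), Average accepts every $a$ with $\psi(a)\le\chi$, and accepts only vectors with $\psi(a)<\chi+\delta$. Suppose that $\mathcal C$ contains the cap of radius $\chi+\delta$ around $\theta$. Write the accepted vectors as $x_j\theta+y_j$ with $y_j\perp\theta$. They are i.i.d., and their law is invariant under $y_j\mapsto-y_j$. By (3), with probability at least $1-e^{-4L}$,
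$$\big\|\textstyle\sum_jy_j\big\|^2\le10L\sum_j\|y_j\|^2.\tag{8}$$

**Step 3: The initial stage.** We claim that $\sum_jx_j\ge n_0\delta$ with probability at least $1-e^{-4L}$.

If $\cos\chi\ge2\delta$, then every $x_j\ge\delta$. Otherwise, every $x_j\ge-\delta$, and every $a$ with $\langle a,\theta\rangle\ge1/(2\sqrt d)$ is accepted. By (2), each $x_j$ is then at least $1/(2\sqrt d)$ with probability at least $3/32$. By Hoeffding's inequality, this holds for at least $n_0/16$ indices, except with probability $e^{-4L}$. In that case $\sum_jx_j\ge n_0/(32\sqrt d)-n_0\delta\ge n_0\delta$.

The claim and (8) give $\alpha<\pi/2$ and $\cot^2\alpha\ge n_0\delta^2/(10L)\ge Au_0$. This is (7) for $i=0$.

In this stage $q=\sin^m\chi\ge e^{-2L}$, so $m\cos^2\chi\le4L$. By Lemma 1, the expected number of calls is at most $n_0/p(\chi)\le CL^{5/2}/q$. By (6), the stage contributes at most $CL^{9/2}S$ to $\mathbb E[\Gamma\mathbf 1_G]$.

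**Step 4: One call of Center.** Suppose that $\cos\alpha>2\delta$ and $\cot^2\alpha\ge2\cot^2\chi$. We show that the returned vector has an angle $\alpha'<\pi/2$ with
$$\sin^2\alpha'\le\sin^2\alpha-\langle e,\theta\rangle^2+2\delta^2.\tag{9}$$

Write $\langle v\cos s+e\sin s,\theta\rangle=R\cos(s-s_0)$, where $R^2=\cos^2\alpha+\langle e,\theta\rangle^2$ and $|s_0|<\pi/2$. Write $R=\cos\beta$ with $0\le\beta\le\alpha$.

For $\psi\in J$ we have $|\cos\psi|\le\cos\chi\le\cos\alpha=R\cos s_0$. So $\gamma(\psi)=\arccos(\cos\psi/R)$ is defined on $J$. Its endpoint values $\gamma^\pm=\gamma(\psi^\pm)$ satisfy
$$|s_0|\le\gamma^-\le\gamma^+\le\pi-|s_0|.$$
On $J$ we also have
$$R^2\gamma'(\psi)^2=\frac{\cos^2\beta\,\sin^2\psi}{\cos^2\beta-\cos^2\psi}=\frac1{1-\tan^2\beta\cot^2\psi}\le2 .$$
Hence $R(\gamma^+-\gamma^-)\le\sqrt2\,\delta$.

Every $s\in[0,\pi]$ has $s-s_0\in[-\gamma^-,2\pi-\gamma^+]$. By (5), the answer *near* therefore implies $s-s_0\le\gamma^+$, and *far* implies $s-s_0\ge\gamma^-$. The first inequality also holds at $s=0$, and the second at $s=\pi$. It follows that $s_+-s_0\in[\gamma^--\delta,\gamma^+]$. In the same way, $s_-+s_0\in[\gamma^--\delta,\gamma^+]$. Therefore
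$$R\,|\hat s-s_0|\le\tfrac12(\sqrt2+1)\delta\le\sqrt2\,\delta.$$
Now $\cos\alpha'=R\cos(\hat s-s_0)\ge R-\sqrt2\,\delta>0$, and $\sin^2\alpha'=1-R^2+R^2\sin^2(\hat s-s_0)$. This proves (9).

**Step 5: A phase with $4\cot^2\chi\le Au_i$.** Drop the index $i$, assume (7), and let $n$ be the number of calls of Center. We have $\cos^2\varphi=u/(1+u)\ge L/(2(d+L))$. It follows that $\cos\varphi>2\delta$ and $n\le384A(d+L)\cos^2\varphi$. Thus
$$2n\delta^2\le\frac{\cos^2\varphi\sin^2\varphi}{6A}=\frac u{6A(1+u)^2}\le\min\Big\{\frac1{1+Au/2}-\frac1{1+Au},\ \frac1{1+2Au}-\frac1{1+3Au}\Big\}.\tag{10}$$

At the start of the phase, $\sin^2\alpha\le1/(1+Au)$. By induction using (9) and (10), we have $\alpha<\pi/2$ and $\cot^2\alpha\ge Au/2$ throughout the phase. So the hypotheses of Step 4 hold at every call.

In the $j$th call, $\langle e,\theta\rangle^2=\zeta_j^2\sin^2\alpha$. Given the past, $\zeta_j$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^m$. By (2) and Hoeffding's inequality, with probability at least $1-e^{-4L}$,
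$$\sum_j\zeta_j^2\ge\frac n{32d}\ge2A\cos^2\varphi\ge\log\frac{1+3Au}{1+Au}.$$
Iterating (9), the final angle satisfies
$$\sin^2\alpha\le\frac{\prod_j(1-\zeta_j^2)}{1+Au}+2n\delta^2\le\frac1{1+3Au}+2n\delta^2\le\frac1{1+2Au}.$$
This is (7) for the next phase.

Each call of Center makes at most $CL$ comparisons, and $n\le CL(1+d\cos^2\varphi)$. By (6), the phase costs at most $CL^4\Lambda(\varphi)$.

**Step 6: A phase with $4\cot^2\chi>Au_i$.** Again drop the index and assume (7). We first show that $d\le L$. If $d>L$, then (4) gives
$$\frac{\sin^2\varphi}{\sin^2\chi}\le e^{8L/d}\le1+2e^8u_0.$$
Since $u_0\le\min\{1,u\}$, this yields $\cot^2\chi\le(1+4e^8)u\le Au/4$, a contradiction. Hence $d\le L$ and $u\ge1/2$.

Put $\bar\alpha=(Au)^{-1/2}$. Then $\alpha\le\bar\alpha$, $\chi\le2\bar\alpha$, $\delta\le\bar\alpha$ and $4\bar\alpha\le(\sin\varphi)/40$. The sampling cap contains the cap of radius $3\bar\alpha$ around $\theta$, so Step 2 applies. Every accepted vector has $x_j\ge1/2$ and $\|y_j\|\le3\bar\alpha$. By (8), the new angle $\alpha'$ is acute and
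$$\tan^2\alpha'\le\frac{360L\bar\alpha^2}{n_0}\le\frac{\bar\alpha^2}2.$$
This is (7) for the next phase.

By Lemma 1, each draw is accepted with probability at least $p(\chi)/p(4\bar\alpha)\ge q/2$. By (6), the phase contributes at most $CL^4/\iota(\varphi)\le CL^4S$ in expectation.

**Step 7: Conclusion.** Let $G$ be the event that $G_0$ holds and no stage of the ideal run fails. Then $\mathbb P(G^c)\le CLe^{-4L}\le C/T$. Part (i) follows from (7) with $i=I$. Summing over the at most $CL$ stages gives part (ii). ∎

### C. Proof of Theorem 1

If $\Psi(T)=T$, every policy has regret at most $2\Psi(T)$. Suppose that $\Psi(T)<T$.

At $\varphi=\pi/2$, and at $\varphi=\varphi_i$ for $i<I$, we have $T(1-f(\cos\varphi))>\Psi(T)$. By the definition of $\Psi$, this forces $\Lambda_0(\varphi)\le\Psi(T)$. It also forces $\varphi>\varepsilon$, because $\Psi(T)\ge1/2$. So Proposition 1 applies with $S\le\Psi(T)$.

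On $G$, the rounds after learning cost at most $T(1-f(\cos\varphi_I))\le\Psi(T)$. The event $G^c$ contributes at most $2T\cdot C/T$. ∎

### D. A Limit on Adaptive Probing

The next lemma is the main tool for the lower bounds. In it, the mean reward of an arm is a fixed constant minus its nonnegative cost, and the noise is standard Gaussian.

**Lemma 2.** Let the unknown parameter be a random vector $Z$ with $\mathbb Ee^{\langle y,Z\rangle}\le e^{\|y\|^2/2}$ for all $y$. Suppose that each arm $a$ has a vector $b(a)$ with $\|b(a)\|\le1$, and a function $h_a:[-r,r]\to[0,\infty)$, such that:

- $|h_a(z)-h_a(z')|\le\omega(1+|z-z'|)$ for all $z,z'\in[-r,r]$;
- the cost of $a$ is $h_a(\langle b(a),Z\rangle)^2$ whenever $|\langle b(a),Z\rangle|\le r$.

Let $\tau$ be the first round $t$ with $|\langle b(a_t),Z\rangle|>r$. If $r^2\ge24\ell$ and $\omega^2\ell B\le cr^2$, then every policy satisfies
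$$\mathbb P(\tau\le T,\ \Gamma_{\tau-1}\le B)\le\tfrac14 .$$

*Proof.* Put $\lambda^2=8\log(2T+1)$, $M=\lceil r^2/\lambda^2\rceil$, $b_t=b(a_t)$, and
$$V(y)=\langle y,Z\rangle-\tfrac12\|y\|^2.$$

*An observer.* An observer who knows $Z$ watches the run without influencing it. The observer keeps a vector $\hat Z$, initially zero. In round $t\le T$, after $a_t$ is chosen and before the reward is drawn, the observer acts as follows.

1. If $|\langle b_t,Z\rangle|>r$, it halts and outputs $y=\pm rb_t$, using the sign of $\langle b_t,Z\rangle$.
2. Otherwise, while $|\langle b_t,Z-\hat Z\rangle|>\lambda$, it makes a *correction* $\hat Z\leftarrow\hat Z\pm\lambda b_t$, using the sign of $\langle b_t,Z-\hat Z\rangle$. After the $M$th correction overall, it halts and outputs $y=\hat Z$.

Each correction increases $V(\hat Z)$ by at least $\lambda^2/2$. So under either halting rule, $V(y)\ge r^2/2$.

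The *record* of an observer that has halted consists of the halting rule used, together with the rounds and signs of the corrections and of any halt under rule 1. The list has at most $M$ entries. The number of possible records is therefore at most
$$2(2T+1)^M\le2(2T+1)e^{r^2/8}.\tag{11}$$

*Predicted costs.* Consider a round $t$ before the halt. Let $\hat z_t$ be the projection of $\langle b_t,\hat Z\rangle$ onto $[-r,r]$, taken after the corrections of that round. Define
$$h_t=h_{a_t}(\langle b_t,Z\rangle),\qquad \hat h_t=\big(h_{a_t}(\hat z_t)-\omega(1+\lambda)\big)_+,\qquad D_t=\hat h_t^2-h_t^2 .$$
Set $D_t=0$ from the halting round on. Since $|\hat z_t-\langle b_t,Z\rangle|\le\lambda$, we have $\hat h_t\le h_t\le\hat h_t+2\omega(1+\lambda)$. Hence
$$D_t^2\le16\,\omega^2(1+\lambda)^2h_t^2.$$

On the event $E=\{\tau\le T,\ \Gamma_{\tau-1}\le B\}$, the observer halts by round $\tau$. If $c$ is small enough, then also $\sum_tD_t^2\le16\omega^2(1+\lambda)^2B\le r^2/8$ on $E$.

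Each $D_t$ is determined by $Z$, the random seed of the policy, and the earlier rewards. So $\mathcal M=\exp\sum_{t\le T}(D_t\xi_t-D_t^2/2)$ has mean one, and $\mathbb P(\mathcal M>8)\le1/8$.

*Change of measure.* Fix a record $\sigma$, with halting round $\nu$. Applying its listed corrections to the arms pulled defines predictions $\hat h_t^\sigma$ and an output $y^\sigma$. These are functions of the arms alone.

Let $\mathbb Q_\sigma$ be the law in which $Z$ has its prior, and the mean reward in each round $t<\nu$ is computed from the cost $(\hat h_t^\sigma)^2$. Under $\mathbb Q_\sigma$, the arms $a_1,\dots,a_\nu$ are independent of $Z$, and hence so is $y^\sigma$. Thus $\mathbb E_{\mathbb Q_\sigma}e^{V(y^\sigma)}\le1$, and
$$\mathbb Q_\sigma(\text{the record is }\sigma)\le\mathbb Q_\sigma\big(V(y^\sigma)\ge r^2/2\big)\le e^{-r^2/2}.$$

Let $E_\sigma$ be the event that the record is $\sigma$, that $\mathcal M\le8$, and that $\sum_tD_t^2\le r^2/8$. This event is determined by $Z$, the seed and the first $\nu-1$ rewards. On $E_\sigma$, the likelihood ratio of these variables is
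$$\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q_\sigma}=\exp\sum_{t<\nu}\Big(D_t\xi_t+\frac{D_t^2}2\Big)=\mathcal M\,e^{\sum_tD_t^2}\le8e^{r^2/8}.$$
So $\mathbb P(E_\sigma)\le8e^{-3r^2/8}$. Summing over records with (11) gives
$$\mathbb P(E)\le\tfrac18+16(2T+1)e^{-r^2/4}\le\tfrac14,$$
because $e^{r^2/4}\ge e^6T^6$. ∎

### E. Proof of Proposition 2

We distinguish two cases, according to the size of $d\cos^2\varphi$.

**Case 1: $d\cos^2\varphi\ge64\ell$.** Define $\Phi\in(0,\pi/2]$ by $\sin\Phi=\min\{1,2\sin\varphi\}$. Let $U$ be uniform on the unit sphere of $\mathbb R^m$, and put
$$\theta=(U\sin\Phi,\ \cos\Phi),\qquad Z=\sqrt m\,U .$$
For an arm $a=(a',a_d)$, let $b(a)=a'/\|a'\|$, or any unit vector if $a'=0$. With $x=\langle b(a),U\rangle$, the angle of $a$ is
$$\psi_a(x)=\arccos\big(a_d\cos\Phi+\|a'\|\,x\sin\Phi\big).$$

Let $x_*^2=1-\sin^2\varphi/\sin^2\Phi=\min\{\cos^2\varphi,3/4\}$. For $|x|\le x_*$, two applications of the Cauchy–Schwarz inequality give
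$$\cos^2\psi_a(x)\le\cos^2\Phi+x^2\sin^2\Phi\le\cos^2\varphi,\qquad \cos^2\psi_a(x)\le1-\|a'\|^2(1-x^2).$$
The first shows that $\psi_a(x)\in[\varphi,\pi-\varphi]$. The second shows that $|\psi_a'(x)|\le\sin\Phi/\sqrt{1-x^2}\le4\sin\varphi$.

Set $r=x_*\sqrt m$ and $h_a(z)=H(\psi_a(z/\sqrt m))$. The angles at $z$ and $z'$ differ by at most $6|z-z'|\sin\varphi/\sqrt d$. The interval between them splits into at most $1+6|z-z'|$ windows of reach $1$ and length at most $\sin\varphi/\sqrt d$. Each has rise at most $\sqrt{\iota(\varphi)}$.

By (2), Lemma 2 applies with $\omega=6\sqrt{\iota(\varphi)}$ and $r^2\ge\frac38d\cos^2\varphi\ge24\ell$, for every $B\le c\Lambda(\varphi)/\ell$. Since $\psi(a_t)<\varphi$ implies $\tau\le t$, the probability in the proposition is at most $1/4$.

**Case 2: $d\cos^2\varphi<64\ell$.** Now $\Lambda(\varphi)\le65\ell/\iota(\varphi)$.

Suppose first that $\sin\varphi\ge1/10$. Cutting windows into ten parts shows that $\iota(\varphi)\ge\iota(\pi/2)/100$. The event in the proposition only grows when $\varphi$ is replaced by $\pi/2$, so we make this replacement. If instead $\sin\varphi<1/10$, then $d\le65\ell$.

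Write $\iota=\iota(\varphi)$. It remains to prove the bound when $B\ge1$ and $B\ell^2\iota$ is below a small absolute constant, in the following two situations.

- **(a)** $\varphi=\pi/2$. We take the uniform prior on the sphere.
- **(b)** $\sin\varphi<1/10$ and $d\le65\ell$. We take the uniform prior on a cap of radius $\Phi=\arcsin(2\sin\varphi)$.

*Guessing with a fixed arm.* Fix an arm $a$, and write $\psi=\psi(a)$. Let $\bar\psi$ be the projection of $\psi$ onto $[\varphi,\pi-\varphi]$, and put
$$W=\min\{1,\sin\psi/\sin\varphi\}^m,\qquad F=|H(\psi)-H(\bar\psi)|,\qquad W_0=10^{-3}/T .$$
Apply Lemma 1 to the caps around $\pm a/\|a\|$; the case $a=0$ is trivial. In both situations,
$$\mathbb P(\psi<\varphi)\le\tfrac12,\qquad \mathbb P(W\le x)\le x\quad(0<x<1).\tag{12}$$

If $W\ge W_0$, then $|\psi-\bar\psi|\le C\sqrt\ell\,\sin\varphi/\sqrt d$. In (a), this follows from $m\cos^2\psi\le2\log(1/W_0)$. In (b), it follows from $|\psi-\bar\psi|\le\varphi$ and $d\le65\ell$. The interval between $\psi$ and $\bar\psi$ then splits into at most $C\sqrt\ell$ windows of length at most $\sin\varphi/\sqrt d$ and reach at least $W$. So $F^2\le C\ell\iota/W$. By (12),
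$$\mathbb E\big[F^2\mathbf 1\{W\ge W_0\}\big]\le C\ell\iota\,\big(1+\log(1/W_0)\big)\le C\ell^2\iota.\tag{13}$$

*A reference model.* Let $\underline H(a)$ be the infimum of $H(\bar\psi)$ over all $\theta$ in the support of the prior. We claim that
$$0\le H(\bar\psi)-\underline H(a)\le C\sqrt{\ell\iota}.$$
In (a), the difference is zero. For (b), note that $\psi$ is the geodesic distance between $(a,\sqrt{1-\|a\|^2})$ and $(\theta,0)$ on the unit sphere of $\mathbb R^{d+1}$. So $\psi$ varies by at most $2\Phi$ over the support. The range of $\bar\psi$ is therefore covered by at most $C\sqrt\ell$ windows of reach $1$ and length at most $\sin\varphi/\sqrt d$, which proves the claim.

In (b), call $a$ *remote* if $\psi>\pi-\varphi$ for some $\theta$ in the support. Since $\varphi+2\Phi<\pi/2$, a remote arm costs at least $1$ for every $\theta$ in the support. In (a), call no arm remote, and note that $H(\varphi)\ge1$. Put
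$$g(a)=H(\varphi)^2+\mathbf 1\{a\text{ is remote}\}.$$
In both situations, $(H(\psi)^2-H(\bar\psi)^2)^2\le12g(a)F^2$ and $H(\bar\psi)^2\le H(\psi)^2+H(\varphi)^2$. The difference $D=H(\psi)^2-\underline H(a)^2$ has $|D|\le2$, so
$$D^2\le C\ell\iota\,\big(H(\psi)^2+H(\varphi)^2\big)+24\,g(a)F^2\mathbf 1\{W\ge W_0\}+4\cdot\mathbf 1\{W<W_0\}.\tag{14}$$

Let $\mathbb Q$ be the law in which $\theta$ has its prior and arm $a$ has mean reward $\kappa+1-\underline H(a)^2$. Under $\mathbb Q$, the arms are independent of $\theta$. The costs $\Gamma_t$ are still computed from $\theta$.

*Comparison of the two laws.* Let $N=\min\{T,\lfloor10B/H(\varphi)^2\rfloor+1\}$, with $N=T$ if $H(\varphi)=0$. Let $\nu$ be the smaller of $N$ and the first $t$ with $\Gamma_t>B$. This is a stopping time for the filtration $(\mathcal F_t)$ generated by $\theta$, the seed and the rewards.

Since $B\ge1$, we have
$$\sum_{t\le\nu}\big(H(\psi(a_t))^2+H(\varphi)^2\big)\le16B,\qquad \mathbf 1\{t\le\nu\}\le\mathbf 1\Big\{\sum_{s\le t}g(a_s)\le14B\Big\}.$$
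The last indicator depends only on the arms. Under $\mathbb Q$ we may therefore condition on the arms and apply (12) and (13). Let $D_t$ be the value of $D$ at $a_t$. The chain rule and (14) give
$$\mathrm{KL}\big(\mathbb Q|_{\mathcal F_\nu}\,\big\|\,\mathbb P|_{\mathcal F_\nu}\big)=\tfrac12\,\mathbb E_{\mathbb Q}\sum_{t\le\nu}D_t^2\le CB\ell^2\iota+2\cdot10^{-3}\le\tfrac2{81}.$$
By Pinsker's inequality, $\mathbb P$ and $\mathbb Q$ differ by at most $1/9$ on every event in $\mathcal F_\nu$.

Let $E_t=\{\psi(a_t)<\varphi,\ \Gamma_{t-1}\le B\}$. If $t\le N$, then $E_t\in\mathcal F_\nu$, and $\mathbb Q(E_t)\le1/2$ by (12).

If $N<t\le T$, then $E_t\subseteq\{\Gamma_N\le B\}\in\mathcal F_\nu$ and $NH(\varphi)^2>10B$. So $\Gamma_N\le B$ forces more than $9N/10$ of the first $N$ arms to have angle below $\varphi$. By (12) and Markov's inequality, this has $\mathbb Q$-probability at most $5/9$.

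In both cases, $\mathbb P(E_t)\le5/9+1/9=2/3$. ∎

### F. Proof of Theorem 2

Take $\kappa=0$. Fix $\varphi$, and let $B=\min\{T,c\Lambda_0(\varphi)/\ell^3\}$. We show that $\mathrm{Reg}^*(T)\ge\frac16\min\{B,TH(\varphi)^2\}$.

Under the uniform prior, the first round has expected regret at least $1/2$. This settles the case $B<1$.

For $B\ge1$, Proposition 2 gives
$$\mathbb P(\Gamma_T>B)+\mathbb P(\psi(a_t)\ge\varphi)\ge\tfrac13\qquad\text{for every }t\le T.$$
If $\mathbb P(\Gamma_T>B)\ge1/6$, the expected regret is at least $B/6$. Otherwise $\mathbb P(\psi(a_t)\ge\varphi)\ge1/6$ for every $t$, and the expected regret is at least $TH(\varphi)^2/6$. Taking the supremum over $\varphi$ completes the proof. ∎

### G. Proof of Theorem 3

Take $\kappa=1$, and note that $S\ge1$.

*Lower bound.* Suppose that $N$ rounds suffice. Then $N\ge1$, because a blind guess succeeds with probability at most $1/2$ under the uniform prior. Treat the output as the arm of round $T=N+1$. We always have $\Gamma_N\le3N$. So Proposition 2 with $B=3N$ shows that $3N>c\Lambda_1(\varphi')/\log^3(e(N+1))$ for every $\varphi'\in[\varphi,\pi/2]$. Hence $S$ is finite, and $N\ge cS/\log^3(eS)$.

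*Upper bound.* Run MIW with $\varepsilon=\varphi$, $I=\min\{i:\varphi_i\le\varphi\}$ and $T=\lceil C'S\log^5(edS/\varphi)\rceil$, and output $v$. Every round costs at least $1$. By Proposition 1 and Markov's inequality, the probability of failure is at most $C/T+CL^5S/T$. This is at most $1/4$ for a large absolute constant $C'$. ∎

### H. Proof of Theorem 4

(i) Assign to arm $a$ the cost $2-f(\langle a,\theta\rangle)\in[1,3]$. Apply Lemma 2 with
$$Z=\sqrt d\,\theta,\quad b(a)=a,\quad r=x\sqrt d,\quad h_a(z)=\sqrt{2-f(z/\sqrt d)},\quad \omega=\Omega(x),\quad B=3T.$$
The condition on $h_a$ follows by splitting the interval between $z$ and $z'$ into pieces of length at most $1$.

(ii) Treat the estimator as the arm of round $N_{\rm b}+1\le T$. For $x\in[x_0,1/4]$, the conclusion of (i) at horizon $N_{\rm b}+1$ would give $\mathbb E\langle\hat\theta,\theta\rangle\le\frac14+\frac3{16}<\frac12$. Hence $N_{\rm b}\ge c\,dx^2/(\ell\,\Omega(x)^2)$ on this range.

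Since $\Omega$ is nondecreasing, the same bound holds on $[1/4,1/2]$ with a smaller $c$. Integrating against $\mathrm d(x^2)/x^2$, which has mass at most $\log d$ on $[x_0,1/2]$, gives the result. ∎

### I. Proof of Corollary 1

We compute $\Psi(T)$, with $\kappa=0$. The window $J_0=[\pi/2,\ \pi/2+\sin\varphi/\sqrt d]$ has reach at least $\cos^m(1/\sqrt d)\ge1/2$. In (a), (b) and (c), we have $1-f(\cos\varphi)\asymp\varphi^2$. Implied constants may depend on $p$ in (a) and on $d$ in (d).

(a) The function $H$ is $p$-Hölder, and $J_0$ attains the resulting bound on the rise up to a constant. So $\iota(\varphi)\asymp(\varphi^2/d)^p$. Hence
$$\Psi(T)\asymp\sup_{\varphi\le1}\min\{d^{1+p}\varphi^{-2p},T\varphi^2\}\asymp\min\{T,dT^{p/(1+p)}\}.$$

(b) The function $H$ is Lipschitz, and its slope is bounded below on $[\pi/4,\pi/3]$. So $\Lambda_0(\varphi)\asymp d^2/\varphi^2$ for $\varphi\le\pi/4$, and this range contributes $\min\{T,d\sqrt T\}$.

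For $\varphi\ge\pi/4$, the window $J_0$ gives $\Lambda_0(\varphi)\le Cd^2/\eta^2$. This order is attained at $\cos\varphi=1/4$. There, windows inside $[\pi/3,\pi]$ have $w^2\le C\eta^2/d$. All other windows have $w^2\le C/d$ and reach at most $(4/5)^{m/2}\le\eta^2$.

(c) Let $\pi/4\le\varphi<\pi/2$ and $x=\cos\varphi$. The link jumps by at least $\eta x/4$ at $2^{\lfloor\log_2x\rfloor}$, and a window of reach $1$ captures this jump. Together with $J_0$, this gives $\iota(\varphi)\ge c\eta^2(x^2+1/d)$ on all of $[\pi/4,\pi/2]$. So $\Lambda_0(\varphi)\le Cd/\eta^2$ there. For $\varphi\le\pi/4$, the upper bound on $\Lambda_0$ from (b) still holds.

(d) Only angles $\varphi>\rho$ contribute, and for them $1-f(\cos\varphi)\asymp1$. Windows that avoid the jump contribute order $\varphi^2$ to $\iota(\varphi)$. Windows across the jump contribute order $(\rho/\varphi)^{d-1}$. The larger of these two terms is smallest at $\varphi\asymp\rho^{(d-1)/(d+1)}$, which gives the stated rate. ∎
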